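# Fluctuations in a Monotone Finite State Many Player Game with Rough Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $n$-player game in continuous time with finitely many states. The jump rates are bounded above and away from zero, and their cost is strongly convex. The interaction costs are monotone but only $\gamma$-Hölder in the measure. Assuming that the bounds on the rates do not bind in the mean field equilibrium, we show that the Nash equilibrium empirical measure is within $\mathcal O(n^{-r})$ of the mean field flow. Here $r=\frac{1+\gamma}{3+\gamma}$ if each player is counted in the empirical measure that enters her cost, and $r=\min\{\frac{1+\gamma}{3+\gamma},\frac{2\gamma}{1+\gamma}\}$ if she is not. For every $\gamma\in(0,1)$, both rates are attained by three-state games. Thus the central limit scale is correct for Lipschitz costs and can fail in every weaker Hölder class. For bounded measurable costs, the first game still converges at rate $n^{-1/3}$, while the second need not converge to the mean field equilibrium.

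**Keywords:** Mean field games, fluctuations, sharp convergence rates, discontinuous costs, Markov chains

**AMS Classification:** 91A16, 91A06, 91A15, 60J27, 93E20

## 1 Introduction

We study a symmetric game in which $n$ players choose their rates of transition between finitely many states over a finite horizon. The costs are monotone in the sense of Lasry and Lions. When they are also smooth, the equilibrium empirical measure $\mu^n$ stays within order $n^{-1/2}$ of the flow $\mu$ of the mean field game (MFG). We ask how large $\mu^n-\mu$ can be when the costs are rough, and we find the worst-case exponent in every Hölder class. The answer depends on whether a player counts herself as part of the crowd.

MFGs were introduced by Lasry and Lions [14] and by Huang, Malhamé, and Caines [12]. Cardaliaguet, Delarue, Lasry, and Lions [5] derived the convergence of closed-loop equilibria from a smooth solution of the master equation, and Delarue, Lacker, and Ramanan [10] obtained a central limit theorem in the same way. For monotone diffusion games, Cirant, Jackson, and Redaelli [9] obtained rates without the master equation for twice differentiable data, and Mou and Zhang [15] obtained rates for costs that are Lipschitz in the measure. Lacker [13] proved convergence for continuous costs, with no rate. Nutz and Zhang [17] showed that, in a contest with a discontinuous reward, the mean field strategy is not an approximate equilibrium of the $n$-player game.

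The finite state model is due to Gomes, Mohr, and Souza [11]. Bayraktar and Cohen [2] and, independently, Cecchin and Pelino [8] proved a central limit theorem for monotone costs with Lipschitz derivatives. Bertucci [3] developed a notion of merely continuous solution for the master equation. Our question comes from [2, Section 2.5], where $\sqrt n(\mu^n-\mu)$ is shown to be stochastically bounded under weaker conditions than those used for its convergence. A steeper monotone cost pushes the population back harder, so one might expect this boundedness to need no regularity at all. We show that this is false.

In [2, 8, 11], a player's cost depends on the empirical measure of the other players. We call this the *exclusive* game. In [7, 13] it depends on the empirical measure of all players, which gives the *inclusive* game. For $\gamma\in[0,1]$, set
$$
r_{\rm in}(\gamma)=\frac{1+\gamma}{3+\gamma},\qquad r_{\rm ex}(\gamma)=\min\Big\{\frac{1+\gamma}{3+\gamma},\frac{2\gamma}{1+\gamma}\Big\}.
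$$
These exponents differ exactly when $\gamma<\sqrt5-2$.

We have two main results. Theorem 3.1 gives the rates $n^{-r_{\rm in}}$ and $n^{-r_{\rm ex}}$ for separated, monotone, $\gamma$-Hölder costs, where $\gamma=0$ means bounded and measurable. It requires a strongly convex control cost and mean field rates in the interior of the control set. Theorem 4.1 shows that three-state games attain both rates for every $\gamma\in(0,1)$. It also gives a discontinuous monotone cost for which the inclusive game converges to the MFG and the exclusive game does not. The endpoint $\gamma=1$ is a finite state counterpart of [15]. To our knowledge, the exponents for $\gamma<1$ and the gap between the two games are new.

Two mechanisms are responsible. Heuristically, holding the population in a valley of the cost of width $\varrho$ requires a control effort $(n\varrho)^{-2}$, while the valley itself costs $\varrho^{1+\gamma}$. The best total is $n^{-2r_{\rm in}}$. To save it, the population will move a distance $n^{-r_{\rm in}}$ to a place where the valley is wider. Second, a steep terminal cost pins the population to a window of width $n^{-1/(1+\gamma)}$. Inside this window, removing one player changes the cost by $n^{-2\gamma/(1+\gamma)}$. A related trade-off between control and noise appears in mean field control in the work of Munoz [16], and pinning at a threshold is known for singular forward-backward equations [6].

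Our proofs do not use the master equation. We combine the Lasry–Lions argument with Lacker's idea [13] of averaging the likelihood ratios of the players' unilateral deviations. This produces a weighted empirical measure. The new step is to let the deviations depend on that measure, so as to hold it closer to the mean field flow than independent players could be.

Section 2 sets up the games. Section 3 proves the upper bounds and Section 4 the lower bounds. The appendix contains a smoothing estimate.

### 1.1 Notation

Let $[d]=\{1,\dots,d\}$, let $e_x$ be the standard basis of $\mathbb R^d$, and put $e_{xy}=e_y-e_x$. The simplex is $\mathcal P([d])$. For $u\in\mathbb R^d$, set $\Delta_xu=(u_y-u_x)_{y\in[d]}$. A rate matrix has rows that sum to zero, and we specify only its off-diagonal entries. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, and $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. The positive constants $c,C$ do not depend on $n$ or on time and may vary between lines. In the proofs, $n$ is large.

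## 2 The $n$-player games and the MFG

### 2.1 The stochastic model

Fix $d\ge2$, $T>0$, $0<l<L$, and $\mu_0\in\mathcal P([d])$. A player in state $x$ chooses rates in $\mathcal A_x=[l,L]^{[d]\setminus\{x\}}$. Let $(X^1,\dots,X^n)$ be the canonical jump process on $[d]^n$, with filtration $(\mathcal F_t)$. A strategy of player $i$ is a predictable process $a^i(t)\in\mathcal A_{X^i(t-)}$.

A profile of strategies determines a law $\mathbb P$ under which the initial states are independent with law $\mu_0$, no two players jump together, and
$$
\rho^{i,y}(t)=N^{i,y}(t)-\int_0^ta^i_y(s)\mathbf 1_{\{X^i(s)\ne y\}}\,ds
$$
is a martingale. Here $N^{i,y}$ counts the jumps of player $i$ into $y$. Set
$$
\mu^n=\frac1n\sum_je_{X^j},\qquad \mu^{n,i}=\frac1{n-1}\sum_{j\ne i}e_{X^j}.
$$
In the exclusive game, player $i$ minimizes
$$
J^i=\mathbb E\Big[\int_0^T\big(f_1(X^i,a^i)+f_2(X^i,\mu^{n,i})\big)\,dt+g(X^i(T),\mu^{n,i}(T))\Big].
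$$
In the inclusive game, $\mu^{n,i}$ is replaced by $\mu^n$. We write $f_2(\eta)$ for the vector $(f_2(x,\eta))_x$, and likewise for $g$.

**Assumption 2.1.**

1. (convexity) Each $f_1(x,\cdot)$ is twice continuously differentiable and strongly convex on $\mathcal A_x$.
2. (monotonicity) For $\varphi\in\{f_2,g\}$ and $\eta,\eta'\in\mathcal P([d])$, we have $(\eta-\eta')\cdot(\varphi(\eta)-\varphi(\eta'))\ge0$.
3. (regularity) For some $\gamma\in[0,1]$, each $\varphi\in\{f_2,g\}$ satisfies $|\varphi(\eta)-\varphi(\eta')|\le C|\eta-\eta'|^\gamma$. For $\gamma=0$, this means that $\varphi$ is bounded and Borel.

We extend $f_2$ and $g$ to bounded functions on $\mathbb R^d$ satisfying condition 3. The games do not depend on the extension.

### 2.2 The HJB equation

Let $H_1(x,p)=\min_{a\in\mathcal A_x}\{f_1(x,a)+\sum_{y\ne x}a_yp_y\}$. By strong convexity, the minimizer $a^*(x,p)$ is Lipschitz in $p$. The Nash system of the exclusive game [11, 2] is
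$$
\begin{aligned}
-\partial_tV^n(t,x,\eta)={}&\sum_{y\ne z}(n-1)\eta_y\,a^*_z\big(y,\Delta_yV^n(t,\cdot,\eta+\tfrac{e_{yx}}{n-1})\big)\big[V^n(t,x,\eta+\tfrac{e_{yz}}{n-1})-V^n(t,x,\eta)\big]\\
&+H_1(x,\Delta_xV^n(t,\cdot,\eta))+f_2(x,\eta),
\end{aligned}
$$
with $V^n(T,x,\eta)=g(x,\eta)$. Here $\eta$ ranges over the empirical measures of $n-1$ players. In the inclusive game, $f_2$ and $g$ are evaluated at $((n-1)\eta+e_x)/n$.

This is a finite system of ordinary differential equations whose right-hand side is locally Lipschitz with linear growth. It therefore has a unique solution, however rough the costs are. By Dynkin's formula, the strategies
$$
a^i(t)=a^*\big(X^i(t-),\Delta_{X^i(t-)}V^n(t,\cdot,\mu^{n,i}(t-))\big)
$$
form a Nash equilibrium against all predictable deviations, with cost-to-go $V^n$. From now on, $\mathbb P$ is the law of this equilibrium. Under it, $\mu^n$ is a Markov process.

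### 2.3 The MFG

A solution of the MFG consists of $\mu,u$, a bounded measurable $f^\circ:[0,T]\to\mathbb R^d$, and $g^\circ\in\mathbb R^d$ such that
$$
\begin{cases}
-\dot u_x=H_1(x,\Delta_xu)+f^\circ_x,&u(T)=g^\circ,\\
\dot\mu=\alpha^\top\mu,&\mu(0)=\mu_0,
\end{cases}
\qquad \alpha_{xy}(t):=a^*_y(x,\Delta_xu(t)).
$$
For $\gamma>0$ we require $f^\circ(t)=f_2(\mu(t))$ and $g^\circ=g(\mu(T))$. For $\gamma=0$ we require only the following consequence of these identities: for each $\eta\in\mathcal P([d])$,
$$
(\eta-\mu(t))\cdot(f_2(\eta)-f^\circ(t))\ge0\ \text{ for a.e. }t,\qquad(\eta-\mu(T))\cdot(g(\eta)-g^\circ)\ge0.\tag{2.1}
$$

For continuous costs, a solution exists by Schauder's theorem. For $\gamma=0$, replace $\varphi\in\{f_2,g\}$ by the continuous function $\varphi_k(\eta)=\mathbb E\,\varphi((1-\frac1k)\eta+\frac1kU)$, with $U$ uniform on the simplex. Monotonicity gives $(\eta-\eta')\cdot(\varphi(\eta)-\varphi_k(\eta'))\ge-C/k$. Along a subsequence, the corresponding $(\mu,u,g^\circ)$ converge uniformly and $f^\circ$ converges weakly-$*$ in $L^\infty$. The limit is a solution.

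We fix a solution and assume the following.

**Assumption 2.2.** There is $c_0>0$ such that $l+2c_0\le\alpha_{xy}(t)\le L-2c_0$ for all $t$ and $x\ne y$.

This holds, for instance, if $f_1(x,a)=c\sum_{y\ne x}(a_y-q_y)^2$ with $q_y\in(l,L)$ and $c$ large, as in the examples of [2, 8].

## 3 Fluctuations of the empirical measure

For a family $b(t)$ of rate matrices, let
$$
D_b(t)^2=\frac1n\sum_i\sum_{y\ne X^i(t-)}|a^i_y(t)-b_{X^i(t-)y}(t)|^2.
$$
Put $D=D_\alpha$, $\mathcal D^2=\mathbb E\int_0^TD^2\,dt$, and $\tilde\mu=\mu^n-\mu$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Let $r=r_{\rm in}(\gamma)$ in the inclusive game and $r=r_{\rm ex}(\gamma)$ in the exclusive game. There is $C>0$ such that for all $n\ge2$,*
$$
\mathbb E\Big[\sup_{t\le T}|\mu^n(t)-\mu(t)|^2\Big]+\mathcal D^2\le Cn^{-2r}.
$$

The proof follows three lemmas and a proposition. We first record that, for bounded rate matrices $b$,
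$$
d\mu^n=\big(b^\top\mu^n+\mathcal O(D_b)\big)\,dt+dM^0,\tag{3.1}
$$
where $M^0$ is a martingale with $\mathbb E_s|M^0(t)-M^0(s)|^2\le C(t-s)/n$. Taking $b=\alpha$, the inequalities of Doob and Grönwall give
$$
\mathbb E\sup_{s\le t}|\tilde\mu(s)|^2\le C(n^{-1}+t\mathcal D^2).\tag{3.2}
$$
So it is enough to bound $\mathcal D$.

Let $\eta^{\sharp,x}=(n\eta-e_x)/(n-1)$. For $\varphi\in\{f_2,g\}$, define in the exclusive game
$$
\varphi^n(\eta)=\big(\varphi(x,\eta^{\sharp,x})\big)_{x\in[d]},\qquad\bar\varphi^n(\eta)=\varphi(\eta^{\sharp,1}),\qquad R^\varphi=\varphi^n-\bar\varphi^n .
$$
Note that $|R^\varphi|\le Cn^{-\gamma}$. In the inclusive game, put $\varphi^n=\bar\varphi^n=\varphi$ and $R^\varphi=0$. In both games, a player in state $x$ pays $\varphi^n_x(\mu^n)$.

### 3.1 A family of deviations

A *test pair* $(b,\kappa)$ consists of continuous deterministic rate matrices $b(t)$ with entries in $[l+c_0,L-c_0]$ and a $C^1$ function $\kappa$ on $[0,T]$ with
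$$
1\le\kappa\le2n^{2/5},\qquad0\le\dot\kappa\le\kappa^2.
$$
Let $\nu$ solve $\dot\nu=b^\top\nu$, $\nu(0)=\mu_0$. Player $i$ considers the deviation
$$
\beta^i_y(t)=b_{X^i(t-)y}(t)+v_y(t),
$$
where $v$ is defined below. By Girsanov's theorem for point processes [4, Chapter VI], the law obtained when she alone deviates has density process
$$
dZ^i=Z^i(t-)\sum_{y\ne X^i(t-)}\big(\beta^i_y/a^i_y-1\big)\,d\rho^{i,y},\qquad Z^i(0)=1.
$$
Set
$$
\hat\mu=\frac1n\sum_iZ^ie_{X^i},\qquad m=\frac1n\sum_iZ^i,\qquad\xi=\hat\mu-m\nu,\qquad h=\mu^n-\hat\mu.
$$
Let $\tau^*$ be the first time that $m\le1/2$ or $\kappa|\xi|\ge c_1$, and define
$$
v(t)=-\frac{\kappa(t)\xi(t-)+b(t)^\top\xi(t-)}{m(t-)}\,\mathbf 1_{\{0<t\le\tau^*\}}.
$$
We fix $c_1$ so small that $|v|\le c_0$. Between jumps, these relations are a locally Lipschitz differential equation for $(Z^i)_i$ before $\tau^*$, and a linear one afterwards. Hence $v$ is a predictable function of the path, and each $\beta^i$ is an admissible strategy. Put
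$$
\Gamma=\sup_t|b(t)-\alpha(t)|^2+\frac1n\Big(\kappa(0)+\int_0^T\kappa\,dt\Big),\qquad\Lambda^2=\mathcal D^2+\Gamma\ge\frac1n.
$$

**Lemma 3.1.** *For every test pair the following hold, with constants depending only on $d,l,L,T,c_0$, and $f_1$.*

*(a) There is a martingale $M$ with $\mathbb E|M(t)-M(s)|^2\le C(t-s)/n$ such that*
$$
\zeta(t)=e^{-\int_0^t\kappa}\,\xi(0)+\int_0^te^{-\int_s^t\kappa}\,dM(s)
$$
*satisfies*
$$
\|\xi(t)-\zeta(t)\|_2\le\frac Cn,\qquad\|\zeta(t)\|_2^2\le\frac Cn\Big(\frac1{\kappa(t)}+e^{-2\int_0^t\kappa}\Big).
$$

*(b) We have $h(0)=0$, $\|h(t)-h(s)\|_2\le C\sqrt{t-s}\,\Lambda$, and $\|m(t)-1\|_2^2\le C\Lambda/n$.*

*(c) We have*
$$
c\mathcal D^2+\mathbb E\Big[\int_0^Th\cdot(f_2^n(\mu^n)-f^\circ)\,dt+h(T)\cdot\big(g^n(\mu^n(T))-g^\circ\big)\Big]\le C\Gamma.
$$

**Proof.** (a) When $X^i=x$, the drift of $Z^ie_{X^i}$ is $Z^i\sum_y\beta^i_ye_{xy}$. The coordinates of $v$ sum to zero, so $\sum_yv_ye_{xy}=v$. Thus $\hat\mu$ has drift $b^\top\hat\mu+mv$. Since $m$ is a martingale,
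$$
d\xi=(b^\top\xi+mv)\,dt+dM
$$
for a martingale $M$ with $M(0)=0$. In particular, $\xi=\zeta$ on $[0,\tau^*]$.

Both $M$ and $m-1$ have the form $\frac1n\sum_{i,y}\int\mathcal O(Z^i(t-))\,d\rho^{i,y}$. The total number $N^i$ of jumps of player $i$ is stochastically dominated by a Poisson variable of mean $dLT$, and $\sup_tZ^i\le C(L/l)^{N^i}$. So all moments of $\sup_tZ^i$ are bounded, which gives the bound on the increments of $M$. The quadratic variations of $M$ and $m$ are at most $Cn^{-2}\sum_iN^i\sup_t(Z^i)^2$. By the Burkholder–Davis–Gundy inequality and the independence of the initial states, for each $p<\infty$,
$$
\big\||\xi(0)|+\sup_t|M|+\sup_t|m-1|\big\|_p\le C_pn^{-1/2}.
$$
Integration by parts gives $\sup|\zeta|\le|\xi(0)|+2\sup|M|$. As $\kappa\le2n^{2/5}$, we get $\mathbb P(\tau^*\le T)\le C_pn^{-p/10}$. The processes $\xi$ and $\zeta$ are bounded in $L^4$, so $\|\xi(t)-\zeta(t)\|_2\le C/n$.

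The condition $\dot\kappa\le\kappa^2$ implies
$$
\int_0^te^{-2\int_s^t\kappa}\,ds\le\frac1{\kappa(t)},\qquad\int_0^T\kappa^2e^{-2\int_0^t\kappa}\,dt\le\kappa(0),
$$
as one sees by differentiating $e^{-2\int_s^t\kappa}/\kappa(s)$ in $s$ and $\kappa e^{-2\int_0^t\kappa}$ in $t$. The first inequality completes (a). With the second, and since $m(t-)\ge1/2$ whenever $v(t)\ne0$, we obtain
$$
\mathbb E\int_0^T(1+m^2)|v|^2\,dt\le C\int_0^T\kappa^2\|\zeta\|_2^2\,dt\le C\Gamma.\tag{3.3}
$$

(b) The drift of $h$ is $\alpha^\top h+\mathcal O(D+m|b-\alpha|+m|v|)$, and its martingale part satisfies the same increment bound as $M$. The bound on $h$ follows from (3.3) and Grönwall's inequality. Next, $\frac1n\sum_i\mathbb E\int_0^T|\beta^i-a^i|^2dt\le C\Lambda^2$ and $|\beta^i-a^i|\le C$. By the Cauchy–Schwarz inequality,
$$
\|m(t)-1\|_2^2\le\frac C{n^2}\sum_i\mathbb E\int_0^T(Z^i)^2|\beta^i-a^i|^2\,dt\le\frac{C\Lambda}n.
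$$

(c) Let $\Theta(t,x,a)=f_1(x,a)+\sum_{y\ne x}a_y(u_y-u_x)-H_1(x,\Delta_xu)$. It vanishes at its minimizer $\alpha_{x\cdot}(t)$, which is an interior point. Hence
$$
c|a-\alpha_{x\cdot}|^2\le\Theta(t,x,a)\le C|a-\alpha_{x\cdot}|^2.
$$
Dynkin's formula for $u_{X^i(t)}(t)$ shows that, under any profile,
$$
J^i=\mu_0\cdot u(0)+\mathbb E\Big[\int_0^T\Big(\Theta(t,X^i,a^i)+(f_2^n(\mu^n)-f^\circ)_{X^i}\Big)dt+\big(g^n(\mu^n(T))-g^\circ\big)_{X^i(T)}\Big].
$$
The cost of the deviation is the same expression under $\mathbb P$, with $\beta^i$ in place of $a^i$ and with the weight $Z^i$. It is at least the equilibrium cost. Averaging over $i$ bounds the left side of (c) by $C\,\mathbb E\int_0^Tm(|b-\alpha|^2+|v|^2)\,dt$, and (3.3) concludes. $\square$

### 3.2 The effect of leaving one player out

This subsection concerns the exclusive game. Let $G(t,\eta)=\mathbb E[g^n(\mu^n(T))\mid\mu^n(t)=\eta]$, and set
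$$
G(t)=G(t,\mu^n(t)),\qquad I(t)^2=\sum_{x,y}\mu^n_x(t)\,\big|G(t,\mu^n(t)+e_{xy}/n)-G(t)\big|^2.
$$
The process $G(t)$ is a martingale and all rates are at least $l$, so
$$
nl\,\mathbb E_t\int_t^TI^2\,ds\le\mathbb E_t|G(T)-G(t)|^2.\tag{3.4}
$$

A given player jumps after time $t$ with probability $\mathcal O(T-t)$, and her remaining running cost is of the same order. Thus $V^n(t,y,\eta^{\sharp,y})=G_y(t,\eta)+\mathcal O(T-t)$ when $\eta_y>0$. Since $\eta^{\sharp,x}=(\eta+e_{xy}/n)^{\sharp,y}$ and $a^*$ is Lipschitz, for a.e. $t$,
$$
\Big(\frac1n\sum_i\big|a^i(t)-a^*(X^i(t),\Delta_{X^i(t)}G(t))\big|^2\Big)^{1/2}\le C\big(T-t+I(t)\big).\tag{3.5}
$$
Both (3.4) and (3.5) hold for every $\gamma\in[0,1]$.

Set
$$
w=n^{-1/(1+\gamma)},\qquad\tau_0=nw^2=w^{1-\gamma},\qquad k(\tau)=n^{1-\gamma}(1+n\tau)^{\gamma/2-1}.
$$
For $0<\gamma<1/2$, direct computation gives
$$
\frac1n\le\tau_0\le w^{1/2}\le w^\gamma,\qquad n^{-\gamma}\sqrt{\tau_0}\le n^{-1/2},\qquad\int_0^{\tau_0}k\le Cw^\gamma,\qquad\int_0^{\tau_0}k^2\le Cn^{1-2\gamma}.\tag{3.6}
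$$

**Lemma 3.2.** *Let $0<\gamma<1/2$, $\varphi\in\{f_2,g\}$, $t\in[\tau_0,T]$, and $t'=t-\tau_0$. Let $b(s)$, $s\in[t',t]$, be $\mathcal F_{t'}$-measurable rate matrices with entries in $[l,L]$. Then*
$$
\big|\mathbb E_{t'}R^\varphi(\mu^n(t))\big|\le Cw^{2\gamma}+C\int_{t'}^tk(t-s)\,\mathbb E_{t'}D_b(s)\,ds.
$$

**Proof.** Fix $x$ and let $\psi(z)=\varphi(x,(z-e_1)/(n-1))$. Its Hölder constant is at most $Cn^{-\gamma}$, and $R^\varphi_x(\eta)=\psi(n\eta+e_{x1})-\psi(n\eta)$.

Condition on $\mathcal F_{t'}$. Let $\Pi_s(\mathbf x)$ be the expectation of $R_x^\varphi$ at time $t$ for $n$ independent chains with rates $b$, started from $\mathbf x\in[d]^n$ at time $s$. By Lemma A.1,
$$
|\Pi_{t'}|\le Cn^{-\gamma}(n\tau_0)^{(\gamma-1)/2}=Cw^{2\gamma},
$$
and changing one coordinate changes $\Pi_s$ by at most $Ck(t-s)/n$. Since $\Pi$ solves the backward equation of the independent chains, the drift of $\Pi_s(X^1(s),\dots,X^n(s))$ under $\mathbb P$ is at most $Ck(t-s)D_b(s)$ in absolute value. Integrating over $[t',t]$ proves the claim. $\square$

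**Lemma 3.3.** *Let $0<\gamma<1/2$ and $t_0=T-\tau_0$. Then*
$$
\mathbb E_{t_0}|G(T)-G(t_0)|^2\le Cw^{2\gamma},\qquad\big|\mathbb E_{t_0}R^g(\mu^n(T))\big|\le Cw^{2\gamma}.
$$

**Proof.** Denote the first quantity by $B^2$, and freeze the rates at $b_{xy}=a^*_y(x,\Delta_xG(t_0))$. By (3.5), on $[t_0,T]$,
$$
D_b(s)\le C\big(|G(s)-G(t_0)|+\tau_0+I(s)\big).
$$
Let $\eta=e^{\tau_0b^\top}\mu^n(t_0)$, which is $\mathcal F_{t_0}$-measurable. By (3.1), (3.4), and (3.6),
$$
\mathbb E_{t_0}|\mu^n(T)-\eta|^2\le C\Big(\frac{\tau_0}n+\tau_0^2B^2+\tau_0^4+\frac{\tau_0B^2}n\Big)\le Cw^2(1+w^{-2\gamma}B^2).
$$
Therefore
$$
B^2\le\mathbb E_{t_0}|g^n(\mu^n(T))-g^n(\eta)|^2\le Cw^{2\gamma}(1+w^{-2\gamma}B^2)^\gamma,
$$
which gives $B\le Cw^\gamma$.

It follows that $\mathbb E_{t_0}D_b(s)\le C(w^\gamma+\mathbb E_{t_0}I(s))$. By (3.4), (3.6), and the Cauchy–Schwarz inequality,
$$
\int_{t_0}^Tk(T-s)\,\mathbb E_{t_0}I(s)\,ds\le Cn^{-\gamma}B\le Cw^{2\gamma}.
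$$
Lemma 3.2 now gives the second bound. $\square$

**Proposition 3.1.** *For $\gamma\in(0,1]$ and every test pair,*
$$
\Big|\mathbb E\Big[\int_0^Th\cdot R^{f_2}(\mu^n)\,dt+h(T)\cdot R^g(\mu^n(T))\Big]\Big|\le C(w^{2\gamma}+n^{-1/2})\Lambda+Cw^\gamma\Lambda^2.
$$

**Proof.** For $\gamma\ge1/2$, use $|R^\varphi|\le Cn^{-1/2}$ and Lemma 3.1(b).

For $\gamma<1/2$, replace $h(t)$ by $h((t-\tau_0)^+)$ in both terms. By Lemma 3.1(b) and (3.6), the error is at most $Cn^{-\gamma}\sqrt{\tau_0}\,\Lambda\le Cn^{-1/2}\Lambda$. Now condition on $\mathcal F_{t-\tau_0}$, recalling that $h(0)=0$. By Lemma 3.3, the terminal term is at most $Cw^{2\gamma}\Lambda$. By Lemma 3.2 with $b=\alpha$, the running term is at most
$$
C\Lambda\Big(w^{2\gamma}+\int_{\tau_0}^T\int_{t-\tau_0}^tk(t-s)\|D(s)\|_2\,ds\,dt\Big)\le C\Lambda(w^{2\gamma}+w^\gamma\mathcal D).\qquad\square
$$

### 3.3 Proof of Theorem 3.1

There is nothing to prove for the exclusive game with $\gamma=0$. Otherwise, set
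$$
\delta=n^{-r_{\rm in}(\gamma)},\qquad K=n\delta^2\in[1,n^{1/3}],\qquad\text{so that}\qquad\frac\delta K=(nK)^{-1/2}=\delta^{2/(1+\gamma)}.\tag{3.7}
$$
Take $b=\alpha$. Take $\kappa\equiv1$ if $\gamma=1$, and $\kappa(t)=K+(T-t+n^{-2/5})^{-1}$ if $\gamma<1$. This is a test pair with $\Gamma\le C\delta^2$, and
$$
h=\tilde\mu-(m-1)\mu-\xi.
$$
Let $F(t)=\bar f_2^n(\mu^n(t))-f^\circ(t)$ and $F_T=\bar g^n(\mu^n(T))-g^\circ$. These are bounded, and by (3.2),
$$
\|F(t)\|_2\le C(n^{-1/2}+\sqrt t\,\Lambda)^\gamma\le C\Lambda^\gamma,\qquad\|F_T\|_2\le C\Lambda^\gamma.\tag{3.8}
$$
For a process $z$, write $\langle z,F\rangle=\mathbb E[\int_0^Tz\cdot F\,dt+z(T)\cdot F_T]$. We treat the three parts of $\langle h,F\rangle$ in turn.

**Monotonicity.** In the inclusive game, (2.1) gives $\langle\tilde\mu,F\rangle\ge0$. In the exclusive game, $(\mu^n)^{\sharp,1}$ is within $C/n$ of $\mu^n$ and belongs to the simplex unless $\mu^n_1=0$. The function $p(t)=\mathbb P(\mu^n_1(t)=0)$ satisfies $\dot p\le-nlp+dL$, so $p(t)\le e^{-nlt}+C/n$. In both games, therefore, $\langle\tilde\mu,F\rangle\ge-C/n$.

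**The mass.** By Lemma 3.1(b) and (3.8),
$$
|\langle(m-1)\mu,F\rangle|\le Cn^{-1/2}\Lambda^{1/2+\gamma}\le C\delta^{3/2-\gamma}\Lambda^{1/2+\gamma},
$$
because $(3-2\gamma)(1+\gamma)\le3+\gamma$.

**The term $\xi$.** We may replace $\xi$ by $\zeta$ at a cost $C/n$. For $\gamma<1$, Lemma 3.1(a) gives $\|\zeta(T)\|_2\le Cn^{-7/10}\le C\delta^{2-\gamma}$, because $(2-\gamma)(1+\gamma)\le\frac7{10}(3+\gamma)$. For $\gamma=1$ it gives $\|\zeta(T)\|_2\le C\delta$. So the terminal part is at most $C\delta^{2-\gamma}\Lambda^\gamma$.

In the running part, by (3.7) and (3.8), the contribution of $\xi(0)$ is at most
$$
C\int_0^Te^{-Kt}n^{-1/2}(n^{-1/2}+\sqrt t\,\Lambda)^\gamma dt\le\frac{Cn^{-(1+\gamma)/2}}K\Big(1+\frac\Lambda\delta\Big)^\gamma\le C\delta^2\Big(1+\frac\Lambda\delta\Big)^\gamma.
$$
For the stochastic integral, let $s_j=(t-j/K)^+$ and split it into the pieces
$$
\zeta_j(t)=\int_{s_j}^{s_{j-1}}e^{-\int_s^t\kappa}\,dM(s),\qquad j\ge1.
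$$
We have $\|\zeta_j(t)\|_2\le Ce^{-j}\delta/K$ and $\mathbb E_{s_j}\zeta_j(t)=0$. Hence we may subtract from $F(t)$ the $\mathcal F_{s_j}$-measurable vector $\bar f^n_2(\mu(t)+\tilde\mu(s_j))-f^\circ(t)$. This gives
$$
|\mathbb E\,\zeta_j(t)\cdot F(t)|\le Ce^{-j}\frac\delta K\,\|\tilde\mu(t)-\tilde\mu(s_j)\|_2^\gamma,
$$
where the last factor is read as $1$ if $\gamma=0$. By (3.1) and (3.2),
$$
\int_0^T\|\tilde\mu(t)-\tilde\mu(s_j)\|_2\,dt\le C\sqrt{\frac j{nK}}+\frac{Cj}K\int_0^T(\|\tilde\mu\|_2+\|D\|_2)\,ds\le Cj\,\frac{\delta+\Lambda}K.
$$
Apply Jensen's inequality in $t$, sum over $j$, and use (3.7). The stochastic integral then contributes at most $C\delta^2(1+\Lambda/\delta)^\gamma$.

**Conclusion.** Insert these bounds and Proposition 3.1 into Lemma 3.1(c). Since $\Lambda^2\le\mathcal D^2+C\delta^2$,
$$
\Lambda^2\le C\big(\delta^2+\delta^{2-\gamma}\Lambda^\gamma+\delta^{3/2-\gamma}\Lambda^{1/2+\gamma}\big)+C\big((w^{2\gamma}+\delta)\Lambda+w^\gamma\Lambda^2\big),
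$$
and the second bracket is absent in the inclusive game. The term $Cw^\gamma\Lambda^2$ is absorbed for large $n$. Young's inequality gives $\Lambda\le C\delta$ in the inclusive game and $\Lambda\le C(\delta+w^{2\gamma})$ in the exclusive game. The theorem follows from (3.2). $\square$

## 4 Sharpness of Theorem 3.1

In this section $d=3$, $T>0$ is arbitrary, $\mu_0$ is uniform, and
$$
[l,L]=[\tfrac12,\tfrac32],\qquad f_1(x,a)=\tfrac12\sum_{y\ne x}(a_y-1)^2.
$$

**Theorem 4.1.** *Consider either the inclusive game with $\gamma\in(0,1)$ and $r=r_{\rm in}(\gamma)$, or the exclusive game with $\gamma\in[0,1)$ and $r=r_{\rm ex}(\gamma)$. There are costs $f_2,g$, independent of $n$, for which Assumptions 2.1 and 2.2 hold with $\mu\equiv\mu_0$ and, for some $c>0$,*
$$
\liminf_{n\to\infty}\mathbb P\Big(\sup_{t\le T}|\mu^n(t)-\mu(t)|\ge cn^{-r}\Big)>0.\tag{4.1}
$$
*In particular, $\sqrt n(\mu^n-\mu)$ is not stochastically bounded, and for $\gamma=0$ the exclusive game does not converge to $\mu$.*

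**Remark 4.1.** Letting $\gamma\downarrow0$ shows that the exponent $1/3$ for the inclusive game with bounded costs cannot be increased. For $\gamma=1$, the rate is already attained by the initial condition. The examples use three states, and we make no claim of sharpness for $d=2$.

Let
$$
\ell=(1,-1,0),\qquad\ell'=(1,1,-2),\qquad Q=\ell\cdot\mu^n,\qquad P=\ell'\cdot\mu^n.
$$
All costs below vanish at $\mu_0$. So $\mu\equiv\mu_0$, $u\equiv0$, and $f^\circ=g^\circ=0$ solve the MFG, with $\alpha_{xy}\equiv1$ and $c_0=1/4$. We choose the extensions of the costs to agree with the given formulas near the simplex. Our test pairs use $b_{xy}=1+\theta\ell'_y$ with $0\le\theta\le1/8$, for which
$$
\ell\cdot\nu(t)=0,\qquad\ell'\cdot\nu(t)=2\theta(1-e^{-3t}).\tag{4.2}
$$

### 4.1 A running cost with a widening valley

We first prove Theorem 4.1 for the inclusive game with $0<\gamma<1$ and for the exclusive game with $\sqrt5-2<\gamma<1$. In these cases $n^{-r}=\delta$, $n^{-1/2}=o(\delta)$, and $K\to\infty$, in the notation of (3.7).

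Let $\varsigma=\frac{1+\gamma}{2\gamma}>1$ and define
$$
\Phi(p,q)=\max\big\{qk-pj-j^2-|k|^{2\varsigma}:\ (j,k)\in\mathbb R^2,\ j\ge|k|^\varsigma\big\}.
$$
The maximizer is unique, so $\Phi$ is convex and $C^1$, with $\nabla\Phi=(-j,k)$. Adding the optimality conditions at two points gives
$$
2|j-j'|^2+c|k-k'|^{2\varsigma}\le|p-p'||j-j'|+|q-q'||k-k'|.
$$
The exponent conjugate to $2\varsigma$ is $1+\gamma$. By Young's inequality, the left side is at most $C(|p-p'|^2+|q-q'|^{1+\gamma})$. Thus $\nabla\Phi$ is $\gamma$-Hölder on bounded sets.

The function $\Phi$ is nonnegative, vanishes at the origin, is even in $q$, and is nonincreasing in $p$. Moreover,
$$
\Phi(\delta p,\tfrac\delta Kq)=\delta^2\Phi(p,q),\qquad\lim_{p\to\infty}\Phi(p,q)=0,\tag{4.3}
$$
$$
c|q|^{1+\gamma}-p^2\le\Phi(p,q)\le C|q|^{1+\gamma}+(p^-)^2.\tag{4.4}
$$
The scaling follows by substituting $(\delta j,\delta^{1/\varsigma}k)$ for $(j,k)$. The limit follows from $\Phi\le\sup_k(qk-p|k|^\varsigma)$ for $p>0$. Young's inequality gives (4.4), with $j=|k|^\varsigma$ for the lower bound.

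For a constant $\varepsilon>0$ to be fixed, take
$$
\Psi(\eta)=\Phi(\ell'\cdot\eta/\varepsilon,\ \ell\cdot\eta),\qquad f_2=\nabla\Psi,\qquad g=0.
$$
Assumption 2.1 holds. In this subsection $c,C$ depend only on $T$ and $\gamma$, while $o(\cdot)$ terms may depend on all the fixed parameters.

**Step 1: the equilibrium has small energy.** We claim that for each $\kappa_0\in(0,1)$ one can choose $\varepsilon$ so that
$$
\limsup_{n\to\infty}\ \delta^{-2}\Big(\mathcal D^2+\mathbb E\int_0^T\Psi(\mu^n)\,dt\Big)\le C\kappa_0.\tag{4.5}
$$
Use the test pair with $\theta=A\varepsilon\delta$ and $\kappa\equiv\kappa_0K$, where $A$ is a large constant. Theorem 3.1 gives $\Lambda=\mathcal O(\delta)$. In the exclusive game $w^{2\gamma}=o(\delta)$, so the bound in Proposition 3.1 is $o(\delta^2)$. By convexity,
$$
h\cdot\bar f_2^n(\mu^n)\ge\Psi(\mu^n)-\Psi(\hat\mu)-\mathcal O(1/n).
$$
Lemma 3.1(c) therefore gives
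$$
c\mathcal D^2+\mathbb E\int_0^T\Psi(\mu^n)\,dt\le\mathbb E\int_0^T\Psi(\hat\mu)\,dt+C(A^2\varepsilon^2+\kappa_0)\delta^2+o(\delta^2).
$$

By (4.2) and (4.3), $\Psi(\hat\mu(t))=\delta^2\Phi(p_n,q_n)$, where
$$
p_n=2Am(t)(1-e^{-3t})+\frac{\ell'\cdot\xi(t)}{\varepsilon\delta},\qquad q_n=\frac K\delta\,\ell\cdot\xi(t).
$$
By Lemma 3.1, $p_n\to2A(1-e^{-3t})$ in $L^2$, uniformly in $t$, and
$$
\mathbb Eq_n^2\le C/\kappa_0+CKe^{-2\kappa_0Kt}.
$$
Splitting according to whether $|q_n|\le B$ and using (4.4), we obtain, for $t>0$ and any $B>0$,
$$
\limsup_n\mathbb E\,\Phi(p_n,q_n)\le\Phi\big(A(1-e^{-3t}),B\big)+CB^{\gamma-1}/\kappa_0.
$$
Also, $\mathbb E\,\Phi(p_n,q_n)\le C/\kappa_0+CK^{(1+\gamma)/2}e^{-\kappa_0Kt}$ for large $n$, and the time integral of the last term tends to zero. By Fatou's lemma,
$$
\limsup_n\ \delta^{-2}\,\mathbb E\int_0^T\Psi(\hat\mu)\,dt\le\int_0^T\Phi\big(A(1-e^{-3t}),B\big)\,dt+CB^{\gamma-1}/\kappa_0.
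$$
Choose $B$ large, then $A$ large using (4.3), and finally $\varepsilon=\sqrt{\kappa_0}/A$. This proves (4.5).

**Step 2: small energy forces a displacement.** Let $q(t)=KQ(t)/\delta$ and $p(t)=P(t)/(\varepsilon\delta)$, so that $\Psi(\mu^n)=\delta^2\Phi(p,q)$. The process $q$ has jumps $\delta(\ell_y-\ell_x)$ and drift $-3q+\mathcal O(KD/\delta)$. Its predictable quadratic variation grows at rate $K\Sigma(t)$, where
$$
\Sigma=\frac1n\sum_i\sum_{y\ne X^i}a^i_y(\ell_y-\ell_{X^i})^2\in[1,C].
$$
Apply Dynkin's formula to $\chi(q)=1-e^{-q^2}$ and divide by $K$. Since $\chi$, $q\chi'(q)$, and the first three derivatives of $\chi$ are bounded,
$$
\mathbb E\int_0^T\Sigma\,\chi''(q)\,dt\le C\big(\mathcal D/\delta+K^{-1}+\delta\big).
$$
On the other hand, $\chi''(0)=2$ and (4.4) give
$$
\Sigma\chi''(q)\ge1-C\min\{|q|^{1+\gamma},1\}\ge1-C\Phi(p,q)-C\min\{p^2,1\}.
$$
Together with (4.5), these yield
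$$
\liminf_n\ \mathbb E\int_0^T\min\{p(t)^2,1\}\,dt\ge c-C\sqrt{\kappa_0}.
$$
Fix $\kappa_0$ so small that the right side is positive. Then $\sup_t|P(t)|\ge c\varepsilon\delta$ with probability bounded away from zero, which is (4.1). $\square$

### 4.2 A minority game with abstention

It remains to treat the exclusive game with $0\le\gamma\le\sqrt5-2$. Here $\gamma<1/4$ and $n^{-r}=w^{2\gamma}$. Take
$$
f_2=0,\qquad g(x,\eta)=\tfrac18\,\ell_x\,\sigma(\ell\cdot\eta),\qquad\sigma(q)=\operatorname{sign}(q)|q|^\gamma,\quad\sigma(0)=0.
$$
Assumption 2.1 holds because $\sigma$ is nondecreasing and $\gamma$-Hölder. States 1 and 2 are two sides, the smaller of which is rewarded, and state 3 is abstention. At an exact tie, every player who has taken a side finds her side in the minority among the others. For $\gamma=0$, this reward is what the MFG misses.

Write $G(t)=Y(t)\ell-W(t)(e_1+e_2)$. The processes $Y$ and $W$ are bounded martingales, with
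$$
Y(T)=\frac{\sigma_++\sigma_-}{16},\qquad W(T)=\frac{\sigma_+-\sigma_-}{16},\qquad\sigma_\pm=\sigma\Big(\frac{nQ(T)\pm1}{n-1}\Big).
$$
Thus $Y(T)$ is an odd nondecreasing function of $Q(T)\in\frac1n\mathbb Z$, and
$$
0\le W\le Cn^{-\gamma},\qquad W(T)|Q(T)|\le C/n.
$$
Let $A_n=\|G(T)\|_2\le C$ and $\epsilon_n=\sup_t\|Q(t)\|_2$.

**Lemma 4.1.** *For $1/n\le\tau\le\tau_1\le T$,*
$$
\mathbb E\,Y(T-\tau)^2\le C\Big(\frac{\epsilon_n^2}{\tau_1^2}+\tau_1^2+\frac{A_n}{\sqrt{n\tau}}\Big).
$$

**Proof.** Since $|G_x|\le1/4$, we have $a^*_y(x,\Delta_xG)=1+G_x-G_y$. By (3.5), the drift of $Q$ at time $s$ equals, up to $\mathcal O(T-s+I(s))$,
$$
\sum_{x,y}\mu^n_x(\ell_y-\ell_x)(1+G_x-G_y)=-3Q+WQ-\lambda Y,\qquad\lambda:=2+3(\mu^n_1+\mu^n_2)\in[2,5].
$$
Furthermore,
$$
|W(s)Q(s)|\le\mathbb E_s[W(T)|Q(T)|]+C\,\mathbb E_s|Q(T)-Q(s)|\le C(n^{-1}+T-s).
$$

Fix any $\tau\in[1/n,T]$, and put $t=T-\tau$ and $\tilde Y(s)=Y(s)-Y(t)$. On $[t,T]$ we have $\|\mu^n(s)-\mu^n(t)\|_2\le C\tau$. Therefore
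$$
Q(T)-Q(t)=-\tau\big(3Q(t)+\lambda(t)Y(t)\big)+\int_t^T\big(\mathcal E(s)-\lambda(t)\tilde Y(s)\big)\,ds+\mathcal N,\tag{4.6}
$$
where $\mathbb E_t\mathcal N=0$, $\|\mathcal N\|_2^2\le C\tau/n$, and, by (3.4),
$$
\mathbb E\int_t^T\mathcal E^2\,ds\le C(\tau^3+A_n^2/n).
$$
Taking $\mathbb E_t$ in (4.6) gives
$$
\mathbb E\,Y(t)^2\le C\big(\epsilon_n^2/\tau^2+\tau^2+A_n^2/(n\tau)\big).\tag{4.7}
$$

Next, multiply (4.6) by $\tilde Y(T)$ and take expectations. The left side is the expected conditional covariance of $Q(T)$ with a nondecreasing function of $Q(T)$, so it is nonnegative. Hence
$$
2\,\mathbb E\int_t^T\tilde Y^2\,ds\le\mathbb E\int_t^T\mathcal E\tilde Y\,ds+CA_n\sqrt{\tau/n}.
$$
By Young's inequality, $\mathbb E\int_t^T\tilde Y^2ds\le C(\tau^3+A_n\sqrt{\tau/n})$. As $\mathbb E\,\tilde Y(s)^2$ is nondecreasing in $s$,
$$
\mathbb E\big(Y(T-\tau/2)-Y(T-\tau)\big)^2\le C\big(\tau^2+A_n/\sqrt{n\tau}\big).\tag{4.8}
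$$

Finally, let $\tau,\tau_1$ be as in the statement. Use (4.7) at $\tau_1$, and (4.8) at each scale $2^{-j}\tau_1\ge\tau$. The martingale increments are orthogonal, and both sums over $j$ are geometric. $\square$

We now complete the proof of Theorem 4.1. For $\gamma=0$ we argue by contradiction. If (4.1) fails for every $c$, then $\sup_t|\tilde\mu(t)|\to0$ in probability along a subsequence, and we restrict to that subsequence.

**Step 1: the population is pinned.** We claim that
$$
A_n\le Cw^\gamma,\qquad\mathbb E\,W(T)\ge cw^{2\gamma}.\tag{4.9}
$$

Suppose first that $\gamma>0$. Theorem 3.1 gives $\epsilon_n\le Cw^{2\gamma}$. Apply Lemma 4.1 with $\tau_1=w^\gamma$ and $\tau=\tau_0$, noting that $\sqrt{n\tau_0}=w^{-\gamma}$. With Lemma 3.3 and $W\le Cw^\gamma$, we get
$$
A_n^2\le C(w^{2\gamma}+A_nw^\gamma).
$$
So $A_n\le Cw^\gamma$. Since $|Y(T)|\ge|Q(T)|^\gamma/16$, Markov's inequality shows that $|Q(T)|\le Cw$ with probability at least $1/2$. On this event, $W(T)\ge cn^{-1}w^{\gamma-1}=cw^{2\gamma}$.

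Now suppose that $\gamma=0$, so that $\epsilon_n\to0$. By Lemma 4.1 with a small fixed $\tau_1$, there is a constant $N$ such that, for large $n$,
$$
\mathbb P\big(|Y(T-N/n)|\le1/16\big)\ge1/2.
$$
The total jump rate is at most $3n$. Hence there is a constant $B$ with the following property: if $n|Q(T-N/n)|>B$, then with conditional probability at least $4/5$, the variable $nQ(T)$ has the same sign and modulus at least 2. In that case $|Y(T-N/n)|\ge3/40>1/16$. It follows that $n|Q(T-N/n)|\le B$ with probability at least $1/2$.

While $n|Q|\le B$, the process $nQ$ makes each of the steps $+1$ and $-1$ at rate at least $n/6$. So, with probability bounded below, it steps directly to zero in the remaining time $N/n$ and no other jump occurs. Thus $\mathbb P(Q(T)=0)\ge c$. On this event $W(T)=1/8$, which proves (4.9).

**Step 2: the reward moves the population.** Use the test pair with $\theta=c_2w^{2\gamma}$ and $\kappa(t)=1+(T-t+n^{-2/5})^{-1}$, where $c_2$ is small. Then $\Gamma\le C(\theta^2+n^{-1}\log n)$, and $\Lambda\le Cw^{2\gamma}$ by Theorem 3.1. At time $T$,
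$$
h\cdot G=YQ+\tfrac13W(\ell'\cdot\nu-P)-\big((m-1)\nu+\xi\big)\cdot G,\qquad YQ\ge0.
$$
By Lemma 3.1 and (4.9), the expectation of the last term is at most
$$
C(n^{-1/2}w^\gamma+n^{-7/10})\,w^\gamma
$$
in absolute value. Since $\gamma<1/4$, this quantity and $n^{-1}\log n$ are both $o(w^{4\gamma})$. Lemma 3.1(c) gives $\mathbb E[h(T)\cdot G(T)]\le C\Gamma$. With (4.2) and (4.9), we obtain
$$
\mathbb E[W(T)P(T)]\ge c\,\theta w^{2\gamma}-C\theta^2-o(w^{4\gamma})\ge cw^{4\gamma},\tag{4.10}
$$
once $c_2$ is fixed small enough. For $\gamma=0$, this contradicts $P(T)\to0$ and finishes the proof.

For $\gamma>0$, observe that $W(T)=-\frac12(R^g_1+R^g_2)(\mu^n(T))$. So Lemma 3.3 gives $W(t_0)\le Cw^{2\gamma}$, where $t_0=T-\tau_0$. By (3.1) and Theorem 3.1, $\|P(T)-P(t_0)\|_2\le C\sqrt{\tau_0}\,w^{2\gamma}$. Using $W\le Cn^{-\gamma}$ and (3.6),
$$
\mathbb E[W(T)P(T)]\le Cw^{2\gamma}\,\mathbb E|P(t_0)|+Cn^{-1/2}w^{2\gamma}.
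$$
Comparison with (4.10) shows that $\mathbb E|P(t_0)|\ge cw^{2\gamma}$. Theorem 3.1 gives $\|P(t_0)\|_2\le Cw^{2\gamma}$, and the Paley–Zygmund inequality yields (4.1). $\square$

## Appendix A. Technical lemma

The shift estimate (A.1) below is a standard smoothing property of sums of independent lattice variables; see, for example, [1].

**Lemma A.1.** *Let $\gamma\in(0,1)$, and let $\psi:\mathbb R^d\to\mathbb R$ satisfy $|\psi(z)-\psi(z')|\le|z-z'|^\gamma$. Run $n\ge6$ independent chains on $[d]$, with deterministic time-dependent rates in $[l,L]$, from $\mathbf x\in[d]^n$ for a time $\tau\le T$. Let $S$ be the vector of final occupation numbers, and let $N=1+n\tau$. For $e=e_{yz}$, put $\nabla_e\psi=\psi(\cdot+e)-\psi$ and $\Pi(\mathbf x)=\mathbb E\nabla_e\psi(S)$. Then*
$$
|\Pi(\mathbf x)|\le CN^{(\gamma-1)/2},\qquad|\Pi(\mathbf x)-\Pi(\mathbf x')|\le CN^{\gamma/2-1}
$$
*whenever $\mathbf x$ and $\mathbf x'$ differ in one coordinate.*

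**Proof.** Let $S'$ be the occupation vector of any group of at least $n/3$ chains. We first show that, for bounded $\psi_0$,
$$
|\mathbb E\nabla_e\psi_0(S')|\le CN^{-1/2}\sup|\psi_0|.\tag{A.1}
$$
At least $n/(3d)$ of these chains start from a common state $x$. As $e_{yz}=e_{xz}-e_{xy}$, it suffices to take $e=e_{xy}$.

Each of those chains ends at $x$ with probability at least $c$, and at $y$ with probability at least $c\tau$. Its final law is therefore a mixture that gives weight $c'\tau$ to the uniform law on $\{x,y\}$. Let $B$ be the number of chains that use this component. Given the choice of components, $S'$ is the sum of $\mathrm{Bin}(B,\frac12)\,e_{xy}$ and an independent vector. The total variation distance between $\mathrm{Bin}(B,\frac12)$ and its unit shift is at most $C(1+B)^{-1/2}$. Since $B$ is binomial, $\mathbb E(1+B)^{-1}\le C/N$. This proves (A.1).

Next, mollify $\psi$ at scale $\sqrt N$ to write $\psi=\psi_0+\psi_1$, with
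$$
|\psi_0|\le CN^{\gamma/2},\qquad|\nabla\psi_1|\le CN^{(\gamma-1)/2},\qquad|\nabla^2\psi_1|\le CN^{\gamma/2-1}.
$$
The first claim follows from (A.1).

For the second, $\Pi(\mathbf x)-\Pi(\mathbf x')$ is an average of terms $\mathbb E\nabla_{e'}\nabla_e\psi(S''+e_{y'})$, where $S''$ is the occupation vector of the other $n-1$ chains and $e'=e_{y'z'}$. The part coming from $\psi_1$ is at most $CN^{\gamma/2-1}$. For $\psi_0$, split these chains into two independent groups of size at least $n/3$, and apply (A.1) once to each. This gives the bound $CN^{-1}\sup|\psi_0|\le CN^{\gamma/2-1}$. $\square$
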